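# Interrupting Options Without Case Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

An option can be improved by interrupting it wherever another option looks better. Mankowitz, Mann and Mannor (2014) study the repeated use of this rule through an interrupting Bellman operator. Their main theorem says that this operator has a unique fixed point and reduces the distance to it by the discount factor. We prove the theorem with one identity and one estimate. The two branches of the interruption test return the same number, so the termination probabilities cancel and an ordinary Bellman optimality operator remains. The same cancellation gives short proofs that the fixed point is optimal over all termination rules and that the two associated planning algorithms converge.

## 1. Introduction

Options let a planner reason with whole skills in place of single actions (Sutton et al., 1999). The price is commitment, since an option may keep running after it has stopped being useful. Sutton et al. (1999) showed that one round of interrupting such options cannot lower the value of a policy. Mankowitz et al. (2014) repeat the interruption during planning. Their analysis rests on their Theorem 1, a contraction result for the Interrupting Bellman (IB) operator.

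Think of a bus passenger who reconsiders her route at every stop. If another line is better, she changes to the best one. If none is better, she is already on the best one. Either way she leaves the stop on a best line, so we can compute her value without knowing whether she changed buses. This is the whole idea of our proof.

The original proof does keep track of whether she changed. It runs the interruption test for both the current estimate and the fixed point, which gives four cases. One case is estimated directly, a second is divided into two subcases, and the other two are set aside. The fixed point is taken as given. We know of no other proof of the theorem.

Several earlier ideas are close to ours. Choosing an option afresh at every step is the gating model of Bacon & Precup (2016), and it appears earlier as non-hierarchical execution (Dietterich, 2000). Harutyunyan et al. (2018, Theorem 3) show that more termination gives a better solution. Harb et al. (2018) write the continuation value in terms of the advantage and relate this to interruption. The estimate we use is the textbook one for Bellman operators (Puterman, 1994), which also applies to operators containing a stopping decision (Bertsekas & Yu, 2012). What we add is the exact reduction of the IB operator to that estimate.

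This paper makes three contributions. First, we prove the main theorem, including existence of the fixed point, in the stronger form of a contraction between any two estimates (Section 4). The only outside result needed is Banach's fixed point theorem. Second, we derive the convergence of Interrupting Option Value Iteration (IOVI) and of its time-regularized version (TRIOVI) from the same identity (Sections 4 and 5). Third, we show that the theorem becomes false if the backup is replaced by a complete execution of the interrupted option (Section 6).

## 2. Background

Let $S$ be a finite set of states and $\gamma\in[0,1)$ a discount factor. There are $m\ge1$ options, indexed by $j\in[m]$. Option $j$ follows a policy $\pi_j$. A *termination rule* $\beta$ gives the probability $\beta(s,j,t)\in[0,1]$ that option $j$ stops in state $s$ after running for $t$ steps. Only this rule is ever modified, and the initial option set $\mathcal O_0$ has an arbitrary rule $\beta_0$.

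For $Q\in\mathbb R^{S\times[m]}$ put $V_Q(s)=\max_{j\in[m]}Q(s,j)$. Inequalities between functions are pointwise, and $\sum_{s',t}$ ranges over $s'\in S$ and $t\ge1$.

As in Mankowitz et al. (2014), the model consists of nonnegative transition coefficients $P^{\pi_j}(s'|s,t)$ and rewards $R^{\pi_j}_{s,s',t}$, neither of which changes with the termination rule. They are normalized so that, for all $s$ and $j$,

$$
r(s,j):=\sum_{s',t}P^{\pi_j}(s'|s,t)R^{\pi_j}_{s,s',t}<\infty,
\qquad
\sum_{s',t}\gamma^tP^{\pi_j}(s'|s,t)\le\gamma. \tag{1}
$$

This holds, for example, when the rewards are bounded and $P^{\pi_j}(\cdot|s,\cdot)$ is a distribution on pairs $(s',t)$. The original proof uses (1) in the last step of each estimate. Remark 1 shows that the theorem itself implies (1), so stating it loses no generality.

The Bellman optimality operator of a rule $\beta$ is

$$
(\mathcal T_\beta Q)(s,j)=r(s,j)+\sum_{s',t}\gamma^tP^{\pi_j}(s'|s,t)\Big[\beta(s',j,t)V_Q(s')+\big(1-\beta(s',j,t)\big)Q(s',j)\Big]. \tag{2}
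$$

A map $F$ from $\mathbb R^{S\times[m]}$ to itself is a *$\gamma$-contraction* if $\|FQ-FQ'\|_\infty\le\gamma\|Q-Q'\|_\infty$ for all $Q,Q'$. Banach's theorem says that such a map has exactly one fixed point, and that its iterates converge to this point from any start.

## 3. The Algorithm: IOVI

IOVI alternates between rebuilding the termination rule and taking $l\ge1$ steps of value iteration:

$$
Q_0=0,\qquad \beta_i=U(Q_i),\qquad Q_{i+1}=(\mathcal T_{\beta_i})^{l}Q_i. \tag{3}
$$

Here $U$ is the interruption rule defined below. We follow the indexing of equation (4) and Section 4.2 of Mankowitz et al. (2014). Their pseudocode builds the $i$th rule from $Q_{i-1}$. We treat that as an index slip and make no claim about the delayed variant.

## 4. Interrupting Options (IO) Framework

### 4.1. The IO Rule

The IO rule keeps the original terminations and also stops any option that is not greedy for $Q$:

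$$
U(Q)(s,j,t)=\max\big(\beta_0(s,j,t),\ \mathbb I\{Q(s,j)<V_Q(s)\}\big). \tag{4}
$$

### 4.2. The Interrupting Bellman Operator

**Definition 1** (Mankowitz et al., 2014). *The IB operator is*

$$
(\mathcal GQ)(s,j)=r(s,j)+\sum_{s',t}\gamma^tP^{\pi_j}(s'|s,t)\Big[\beta_0(s',j,t)V_Q(s')+\big(1-\beta_0(s',j,t)\big)z(s',j,Q)\Big], \tag{5}
$$

*where*

$$
z(s',j,Q)=\begin{cases}V_Q(s')&\text{if }Q(s',j)<V_Q(s'),\\ Q(s',j)&\text{otherwise.}\end{cases}
$$

### 4.3. Convergence of IOVI using the IO Rule

We can now prove the main theorem.

**Theorem 1.** *For every initial option set $\mathcal O_0$, the operator $\mathcal G$ is a $\gamma$-contraction. In particular, it has a unique fixed point $Q^*$, and every $Q$ satisfies*

$$
\|Q^*-\mathcal GQ\|_\infty\le\gamma\|Q^*-Q\|_\infty. \tag{6}
$$

*Proof.* By definition, $z(s',j,Q)$ is the larger of $Q(s',j)$ and $V_Q(s')=\max_kQ(s',k)$, so it equals $V_Q(s')$. Hence $\beta_0$ cancels from (5):

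$$
(\mathcal GQ)(s,j)=r(s,j)+\sum_{s',t}\gamma^tP^{\pi_j}(s'|s,t)\,V_Q(s'). \tag{7}
$$

Let $\varepsilon=\|Q-Q'\|_\infty$. Maximizing $Q'-\varepsilon\le Q\le Q'+\varepsilon$ over options gives $|V_Q-V_{Q'}|\le\varepsilon$. By (7) and (1), $\|\mathcal GQ-\mathcal GQ'\|_\infty\le\gamma\varepsilon$. Banach's theorem gives the unique fixed point $Q^*$, and taking $Q'=Q^*$ gives (6). $\square$

**Remark 1.** The normalization (1) is necessary. The cancellation leading to (7) does not use it, and $r=\mathcal G0$ must be finite for $\mathcal G$ to be defined. If $Q^*$ is a fixed point, then (7) gives

$$
\big(\mathcal G(Q^*+1)-Q^*\big)(s,j)=\sum_{s',t}\gamma^tP^{\pi_j}(s'|s,t).
$$

So (6) at $Q=Q^*+1$ is exactly the second condition in (1). Our proof therefore covers every choice of nonnegative coefficients for which the theorem is true.

**Remark 2.** The original definition prints $V_Q(s)$ in the first term of the bracket in (5), while the original proof uses $V_Q(s')$. Theorem 1 holds with either. The bracket is still a convex combination of values of $V_Q$, with weights independent of $Q$, so it changes by at most $\varepsilon$.

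We turn to the consequences of the theorem. The estimate just given also shows that each $\mathcal T_\beta$ is a $\gamma$-contraction, and we write $Q^*_\beta$ for its fixed point. Both $\mathcal T_\beta$ and $\mathcal G$ are monotone. For a monotone contraction $F$ with fixed point $Q_F$, iteration gives

$$
Q\le FQ\quad\Longrightarrow\quad Q\le FQ\le F^2Q\le\dots\le Q_F. \tag{8}
$$

Subtracting (2) from (7) gives

$$
(\mathcal GQ-\mathcal T_\beta Q)(s,j)=\sum_{s',t}\gamma^tP^{\pi_j}(s'|s,t)\big(1-\beta(s',j,t)\big)\big(V_Q(s')-Q(s',j)\big). \tag{9}
$$

Every term is nonnegative, and every term vanishes when $\beta=U(Q)$. Thus

$$
\mathcal T_\beta Q\le\mathcal GQ=\mathcal T_{U(Q)}Q\qquad\text{for all }\beta\text{ and }Q. \tag{10}
$$

**Corollary 1.** *(a) Every termination rule $\beta$ has $Q^*_\beta\le Q^*$, with equality for $\beta=U(Q^*)$.*

*(b) For every $l\ge1$, the IOVI iterates satisfy $\|Q^*-Q_i\|_\infty\le\gamma^i\|Q^*\|_\infty$.*

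*Proof.* (a) By (10), $Q^*_\beta=\mathcal T_\beta Q^*_\beta\le\mathcal GQ^*_\beta$, so $Q^*_\beta\le Q^*$ by (8). Equality for $U(Q^*)$ follows from $\mathcal T_{U(Q^*)}Q^*=\mathcal GQ^*=Q^*$.

(b) We have $Q_0=0\le r=\mathcal GQ_0$. If $Q_i\le\mathcal GQ_i$, then (10) and (8) give

$$
\mathcal GQ_i=\mathcal T_{\beta_i}Q_i\le Q_{i+1}\le\mathcal T_{\beta_i}Q_{i+1}\le\mathcal GQ_{i+1}.
$$

By induction this chain holds for all $i$. Applying (8) to $\mathcal G$ yields $\mathcal GQ_i\le Q_{i+1}\le Q^*$. By (6), $\|Q^*-Q_{i+1}\|_\infty\le\gamma\|Q^*-Q_i\|_\infty$. $\square$

Part (a) says that $Q^*$ is the global optimum over termination rules. The argument for part (b) is the classical one for modified policy iteration (Puterman & Shin, 1978).

## 5. Time-Regularized Interruption (TRI) Framework

### 5.1. The TRI Rule

TRIOVI creates a new interruption only if the gain exceeds a penalty $\rho(t)\ge0$. In round $i\ge1$ it computes $Q_i=Q^*_{\beta_{i-1}}$ and sets

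$$
\beta_i(s,j,t)=\max\big(\beta_0(s,j,t),\ \mathbb I\{Q_i(s,j)<V_{Q_i}(s)-\alpha_i\rho(t)\}\big).
$$

Here $\alpha_i=0$ if $i\ge2$ and $\beta_{i-1}(s,j,t)=1$, and $\alpha_i=1$ otherwise.

### 5.2. Convergence of TRIOVI using the TRI Rule

**Theorem 2.** *For every $\rho\ge0$, the TRIOVI iterates satisfy $Q_1\le Q_2\le\dots\le Q^*$, and hence converge.*

*Proof.* Consider a triple $(s,j,t)$ with $Q_i(s,j)<V_{Q_i}(s)$. At this triple, either $\beta_{i-1}=\beta_0\le\beta_i$, or $i\ge2$ and $\beta_{i-1}=1$, which forces $\alpha_i=0$ and $\beta_i=1$. So $\beta_i\ge\beta_{i-1}$ at every triple that can contribute to (9) with $Q=Q_i$. Therefore $\mathcal T_{\beta_i}Q_i\ge\mathcal T_{\beta_{i-1}}Q_i=Q_i$, and (8) gives $Q_i\le Q_{i+1}$. The upper bound is Corollary 1(a). $\square$

This recovers Lemma 1 and Theorem 2 of Mankowitz et al. (2014), who call the limit a local optimum.

## 6. Examples and Results

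Definition 1 keeps the transition coefficients fixed. One might instead want a backup that runs the interrupted option until it stops:

$$
(\mathcal HQ)(s,j)=\mathbb E\Big[\sum_{t<\tau}\gamma^tR_t+\gamma^\tau V_Q(s_\tau)\ \Big|\ s_0=s,\ \pi_j\Big].
$$

Here $\tau\ge1$ is the termination time under $U(Q)$, and the last term is zero if $\tau=\infty$. We compare $\mathcal H$ with the operator $\mathcal G$ of the one-step model. In that model $P^{\pi_j}(s'|s,1)=p_j(s'|s)$ is the transition matrix of $\pi_j$, and the coefficients vanish for $t>1$. Nothing above depends on this section.

### 6.1. A One-State Example

Take one state, $\gamma=1/2$, $\beta_0=0$, and two options earning $1$ and $0$ per step. Then $Q^*=(2,1)$ is fixed by both operators. The second option is interrupted at $Q^*$, so the cases set aside in the original proof do occur.

Let $Q=(3/2,3/2)$, which is at distance $1/2$ from $Q^*$. Then $\mathcal GQ=(7/4,3/4)$ is at distance $1/4$, and (6) holds with equality. However, $U(Q)$ interrupts neither option, so $\mathcal HQ=(2,0)$ is at distance $1$. Thus Theorem 1 is false with $\mathcal H$ in place of $\mathcal G$. Scherrer (2013) found a similar failure of contraction for $\lambda$ policy iteration.

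### 6.2. What Holds for Complete Executions

Uniqueness survives, and so does (6) for pessimistic estimates. The argument adapts the analysis of return operators in Munos et al. (2016, Theorem 2).

**Proposition 1.** *Suppose that $\beta_0$ does not depend on $t$. Then $Q^*$ is the unique fixed point of $\mathcal H$. The set $\{Q:Q\le\mathcal GQ\}$ contains $0$ and is mapped into itself by $\mathcal H$. On this set, $\|Q^*-\mathcal HQ\|_\infty\le\gamma\|Q^*-Q\|_\infty$.*

*Proof.* Put $\beta=U(Q)$ and $X=\mathcal HQ$. Conditioning on the first step gives

$$
X(s,j)=r(s,j)+\gamma\sum_{s'}p_j(s'|s)\Big[\beta(s',j)V_Q(s')+\big(1-\beta(s',j)\big)X(s',j)\Big]. \tag{11}
$$

Subtracting $\mathcal GQ=\mathcal T_\beta Q$ gives $X-\mathcal GQ=N(X-Q)$, where $(Nf)(s,j)=\gamma\sum_{s'}p_j(s'|s)(1-\beta(s',j))f(s',j)$. The matrix $N$ is nonnegative with row sums at most $\gamma$, so

$$
X-Q=(I-N)^{-1}(\mathcal GQ-Q)=\sum_{k\ge0}N^k(\mathcal GQ-Q).
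$$

Hence $X=Q$ exactly when $\mathcal GQ=Q$. If $Q\le\mathcal GQ$, the series gives $Q\le\mathcal GQ\le X$. The bracket in (11) is then at most $V_X(s')$, so $X\le\mathcal GX$. By (8), $\mathcal GQ\le X\le Q^*$, and the bound follows from (6). $\square$

## 7. Discussion

The interruption test decides which option runs next, but it has no effect on the value that the IB operator backs up. The IB operator is the Bellman operator (2) with $\beta\equiv1$, and Theorem 1 follows at once. In particular, for fixed coefficients, $Q^*$ does not depend on the initial termination rule. This explains why IOVI recovers from badly chosen terminations.

Identity (9) measures what any other rule loses in one backup. The IO rule makes this loss zero, and a TRI update never increases it at the current estimate. These two facts account for the convergence of both algorithms.
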